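# A short proof that Zhang and Shell's class of combinatorial filters can be minimized efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a smallest combinatorial filter that reproduces the outputs of a given one is NP-hard. Zhang and Shell showed that polynomial time suffices for deterministic filters that meet two conditions: the compatibility graph is efficiently coverable, and the zip candidates have comparable neighborhoods. Their argument repairs the determinism constraints that a clique cover violates. This paper proves the same theorem without a repair procedure. Under the second condition, every cover by maximal cliques already satisfies all the constraints, and this takes a few lines to show. We also shorten their proof that constrained clique covering is NP-hard on efficiently coverable graphs, and we recover their tractable special cases.

## I. Introduction

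A combinatorial filter is a finite-state device that reads observations one at a time and reports an output after each. Roboticists use such filters as estimators and as plans [1], [2]. The size of a smallest equivalent filter measures how much memory a task demands. Computing such a *minimizer* is NP-hard [2], so one looks for structure that makes the problem easier.

Zhang and Shell [3] separate two sources of difficulty. One must cover the filter's *compatibility graph* by few cliques. The cover must also obey *zipper constraints*, which make the merged states into a deterministic filter. Their main theorem gives a class in which both tasks are easy; the terms are defined in Sections II and IV.

> **Main theorem** ([3, Section V]). Minimization takes polynomial time for deterministic filters that have comparable zip candidates and whose compatibility graphs lie in a fixed efficiently coverable family.

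The proof in [3] uses the list of constraints to define an enlargement of each clique. It shows by induction that the enlarged sets are still cliques, and then verifies the constraints whose targets are pairs.

The proof below enlarges each clique to an *arbitrary* maximal clique, without looking at the constraints. A maximal clique that contains a state also contains every state whose neighborhood includes that state's neighborhood. The successors of a clique under one observation have nested neighborhoods. So whichever maximal clique covers the successor with the smallest neighborhood covers all of them.

### A. Background, earlier work, and plan of the paper

The closest earlier arguments are the repair lemma [3, Lemma 20] and a later version that handles one pair at a time [4, Lemma 19]. The correspondence between filters and constrained covers appears in [5], [6]. For incompletely specified sequential machines it goes back to Paull and Unger [7], who speak of closed covers. We reprove it in full as Lemma 5, so that the main proof relies on no outside result.

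Covering by maximal sets of compatible states is also a classical idea. McCluskey [8] showed that it suffices for machines whose unspecified entries come only from restrictions on which input may follow which; see also Tomescu [9]. Pager [10] studied when a minimum closed cover can consist of such sets. We borrow this strategy. The contribution here is the observation that it applies directly under the hypothesis of [3]. We have not determined whether Lemma 9 could also be derived from Pager's conditions.

Section II fixes the definitions. Section III treats hardness, and no later proof depends on it. Section IV proves the lemma on maximal cliques. Section V deduces the main theorem and its special cases. The whole proof of the main theorem consists of Lemma 5, Lemma 9, and the paragraph proving Theorem 10.

## II. Preliminaries

### A. Filters and compatibility

**Definition 1** (filter). A *filter* $\mathscr F=(V,v_0,Y,\tau,C,c)$ has a finite state set $V$, an initial state $v_0$, a finite observation set $Y$, a partial transition function $\tau:V\times Y\hookrightarrow V$, and an output function $c:V\to C$.

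Write $vs$ for the state reached by tracing the sequence $s\in Y^*$ from $v$, and $\mathcal L(v)$ for the set of $s$ for which $vs$ is defined. As in [3], every state is reachable from $v_0$.

A filter with initial state $q_0$ and output function $c'$ *simulates* $\mathscr F$ if, for every $s\in\mathcal L(v_0)$, the state $q_0s$ is defined and $c'(q_0s)=c(v_0s)$.

> **Problem: Filter Minimization, FM**
> *Input:* A filter $\mathscr F$.
> *Output:* A filter that simulates $\mathscr F$ using as few states as possible.

**Definition 2** (compatibility). States $v,w$ are *compatible*, written $v\sim w$, if $c(vs)=c(ws)$ for all $s\in\mathcal L(v)\cap\mathcal L(w)$. The *compatibility graph* $G_{\mathscr F}$ has vertex set $V$ and joins distinct compatible states. The *neighborhood* of $v$ is $\mathcal N(v)=\{w: w\sim v\}$, which includes $v$.

This graph can be computed in polynomial time. Form the digraph on $V\times V$ with an arc $(u,u')\to(uy,u'y)$ whenever both transitions exist. Then $v\not\sim w$ exactly when $(v,w)$ reaches a pair with different outputs.

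### B. Clique covers with constraints

A *clique cover* of a graph $G$ is a collection of non-empty cliques, possibly overlapping, whose union is the vertex set. The least size of such a cover is $\theta(G)$. A clique is *maximal* if no other clique contains it.

**Definition 3** (efficiently coverable [3]). A family of graphs is *efficiently coverable* if one polynomial-time algorithm finds a clique cover of size $\theta(G)$ for every member $G$.

A *constraint* is a pair $(U,W)$ of vertex sets, and $W$ is its *target*. A cover *satisfies* the constraint if some member contains $W$ or no member contains $U$.

> **Problem: Minimum Zipped Clique Cover, MZCC**
> *Input:* A graph $G$ and a collection $Z$ of constraints.
> *Output:* A smallest clique cover of $G$ among those satisfying all of $Z$.

### C. From covers to filters and back

For $U\subseteq V$ and $y\in Y$, put $Uy=\{uy: u\in U,\ uy\text{ is defined}\}$.

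**Definition 4** (zipper constraints [3], zipped cover [6]). The collection $Z_{\mathscr F}$ consists of the pairs $(U,Uy)$, where $U$ is a clique of $G_{\mathscr F}$ and $y\in Y$. A clique cover of $G_{\mathscr F}$ is *zipped* if, for each member $K$ and each $y\in Y$, some member contains $Ky$.

Since $U\subseteq K$ implies $Uy\subseteq Ky$, a cover is zipped exactly when it satisfies $Z_{\mathscr F}$.

**Lemma 5** (classical; see [5]–[7]).

(a) From a zipped clique cover of $G_{\mathscr F}$ of size $k$, one can build in polynomial time a filter with at most $k$ states that simulates $\mathscr F$.

(b) If a filter with $k$ states simulates $\mathscr F$, then $G_{\mathscr F}$ has a zipped clique cover of size at most $k$.

*Proof.* (a) Use the members of the cover as states, starting in one that contains $v_0$. Compatible states have equal outputs, so give each member $K$ the output of its elements. On observation $y$, move from $K$ to a fixed member containing $Ky$. By induction on length, every $s\in\mathcal L(v_0)$ leads to a member containing $v_0s$, whose output is therefore $c(v_0s)$. Discard any unreachable states.

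(b) Let the simulating filter have initial state $q_0$ and output function $c'$. For each of its states $q$, put
$$K_q=\{v_0s : s\in\mathcal L(v_0),\ q_0s=q\}.$$
These sets cover $V$ by reachability, and every element of $K_q$ has output $c'(q)$. If $v\in K_q$ and $t\in\mathcal L(v)$, then appending $t$ to a witnessing sequence $s$ shows that $qt$ is defined and $vt\in K_{qt}$.

Hence $c(vt)=c'(qt)=c(wt)$ for $v,w\in K_q$ and $t\in\mathcal L(v)\cap\mathcal L(w)$, so $K_q$ is a clique. Taking $t=y$ shows that a non-empty $K_qy$ lies in $K_{qy}$. The non-empty sets $K_q$ form the required cover. ∎

## III. Hardness: A Smaller Construction

Zhang and Shell show that MZCC is NP-hard even on efficiently coverable graphs [3, Theorem 16]. They triangulate a given graph and attach a "necklace" that penalizes any use of the added edges. We keep their penalty idea, but we add *all* missing edges and replace the necklace by disjoint paths.

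Let $H$ be a non-complete graph on a set $X$ of $n$ vertices. Let $H^+$ be the disjoint union of the complete graph on $X$ and the paths
$$a_i - b_i - b_i' - a_i' \qquad (1\le i\le n).$$
Let $Z^+$ contain $(\{u,v\},\{b_i,b_i'\})$ for every non-edge $\{u,v\}$ of $H$ and every $i$.

**Lemma 6.** A smallest clique cover of $H^+$ satisfying $Z^+$ has size $\theta(H)+2n$.

*Proof.* Take a minimum clique cover of $H$ together with the $2n$ end edges of the paths. No member contains a non-edge of $H$, so this cover satisfies $Z^+$.

Now take any clique cover satisfying $Z^+$. If no member contains a non-edge of $H$, then it spends at least $\theta(H)$ cliques on $X$ and at least two on each path. Otherwise every middle edge $\{b_i,b_i'\}$ is a member. Each path then needs two further cliques for its ends, so the size is at least $3n\ge\theta(H)+2n$. ∎

Let $\mathbf P$ be the family of graphs in which each component is a complete graph or a four-vertex path. These graphs are chordal. The family is efficiently coverable, using one clique per complete component and two per path.

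**Theorem 7.** MZCC is NP-hard for $G\in\mathbf P$ and non-empty $Z$, even when every constraint is a pair of edges. Moreover, FM is NP-hard for filters with $G_{\mathscr F}\in\mathbf P$, where the observation and output sets are part of the input.

*Proof.* Computing $\theta(H)$ is NP-hard [11], and complete graphs are trivial instances. So Lemma 6 gives the first claim.

For the second, build a filter $\mathscr F$ whose states are the vertices of $H^+$, an initial state $r$, and two states $z_0,z_1$. Give each component of $H^+$, and each of the three new states, its own output. The transitions are exactly these:

- For each state other than $r$, a fresh observation leads from $r$ to that state.
- For each $(\{u,v\},\{b_i,b_i'\})\in Z^+$, a fresh observation leads from $u$ to $b_i$ and from $v$ to $b_i'$.
- An observation $\alpha$ leads from each $a_i$ to $z_0$, and from each $b_i'$ and $a_i'$ to $z_1$.
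- An observation $\beta$ leads from each $b_i$ to $z_0$, and from each $a_i'$ to $z_1$.

Within a path, $\alpha$ and $\beta$ distinguish precisely the three non-adjacent pairs. Any two states of $X$ are compatible, because an observation that they share leads to a compatible pair $b_i,b_i'$. Thus $G_{\mathscr F}$ is $H^+$ with three isolated vertices added, and $Z^+\subseteq Z_{\mathscr F}$.

By Lemma 6, every zipped clique cover has at least $\theta(H)+2n+3$ members. The cover exhibited in that lemma, with three singletons added, has this size. It is zipped because $|Ky|\le1$ for each member $K$ and each $y$. By Lemma 5, a minimizer of $\mathscr F$ has exactly $\theta(H)+2n+3$ states. The construction takes polynomial time. ∎

## IV. Zipper Constraints That Need No Repair

By Theorem 7, efficient coverability alone does not give efficient minimization unless P = NP. The additional hypothesis of [3] concerns the constraints with two-element targets.

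**Definition 8** (comparable zip candidates [3, Definition 19]). A filter $\mathscr F$ has *comparable zip candidates* if, whenever $(U,\{w,w'\})\in Z_{\mathscr F}$, one of $\mathcal N(w)$ and $\mathcal N(w')$ contains the other.

**Lemma 9.** If $\mathscr F$ has comparable zip candidates, then every cover of $G_{\mathscr F}$ by maximal cliques is zipped.

*Proof.* Take a member $K$ and an observation $y$ with $Ky\neq\varnothing$. Choose $w\in Ky$ with $|\mathcal N(w)|$ least, and choose a member $K'$ containing $w$.

Let $w'$ be any other element of $Ky$. Writing $w=uy$ and $w'=u'y$ with $u,u'\in K$, we have $(\{u,u'\},\{w,w'\})\in Z_{\mathscr F}$. The neighborhoods of $w$ and $w'$ are therefore comparable, and the choice of $w$ gives
$$K'\subseteq\mathcal N(w)\subseteq\mathcal N(w').$$
So $K'\cup\{w'\}$ is a clique, and $w'\in K'$ by maximality. Hence $Ky\subseteq K'$. ∎

Although the hypothesis mentions only pairs, the conclusion places all of $Ky$ in a single member. This is what is needed to define a transition, and it is stronger than placing each pair from $Ky$ in some member.

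## V. Special Cases: Filters Minimizable in Polynomial Time

The main theorem is the last sentence of the following statement.

**Theorem 10.** Let $\mathscr F$ have comparable zip candidates. Any clique cover of $G_{\mathscr F}$ of size $k$ can be turned, in polynomial time, into a filter with at most $k$ states that simulates $\mathscr F$. A minimizer has exactly $\theta(G_{\mathscr F})$ states. In particular, FM is solvable in polynomial time for such filters when $G_{\mathscr F}$ lies in a fixed efficiently coverable family.

*Proof.* Enlarge each member of the cover to a maximal clique by scanning $V$ once and adding each state that is compatible with all current elements. The resulting cover has size at most $k$ and is zipped by Lemma 9. Lemma 5(a) turns it into a simulating filter. By Lemma 5(b), no simulating filter has fewer than $\theta(G_{\mathscr F})$ states, so starting from a minimum clique cover yields a minimizer. For an efficiently coverable family, both $G_{\mathscr F}$ and such a cover are found in polynomial time. ∎

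The algorithm never constructs $Z_{\mathscr F}$, which may have exponentially many elements.

### A. Two convenient sufficient conditions

Zhang and Shell apply their theorem to two further classes, treating each through chordality [3, Section V-A].

**Definition 11** ([3]). A filter is *globally language comparable* if $\mathcal L(v)$ and $\mathcal L(w)$ are comparable under inclusion whenever $v\sim w$. It is *neighborhood comparable* if any two neighborhoods that intersect are comparable under inclusion.

One argument handles both classes. The graphs in the next statement are the trivially perfect graphs [12], and the way we cover them is standard.

**Corollary 12.** FM is solvable in polynomial time for filters in which every two compatible states have comparable neighborhoods. These include all globally language comparable filters and all neighborhood comparable filters.

*Proof.* By Definition 2, $u\sim u'$ implies $uy\sim u'y$ when both are defined. So these filters have comparable zip candidates, and it remains to find a minimum clique cover.

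Take the distinct inclusion-minimal neighborhoods. If $\mathcal N(v)$ is one of them and $u\in\mathcal N(v)$, comparability forces $\mathcal N(v)\subseteq\mathcal N(u)$. Thus $\mathcal N(v)$ is a clique. Every $\mathcal N(x)$ contains some minimal $\mathcal N(v)$, which gives $v\sim x$, so these cliques cover $V$. Distinct minimal neighborhoods $\mathcal N(v)$ and $\mathcal N(v')$ are incomparable, so $v\not\sim v'$. Choosing one such $v$ per member gives pairwise incompatible states, and hence no smaller clique cover exists. Theorem 10 now applies.

Neighborhood comparable filters meet the hypothesis because compatible states have intersecting neighborhoods. For globally language comparable filters, let $v\sim w$ with $\mathcal L(v)\subseteq\mathcal L(w)$. If $u\sim w$ and $s\in\mathcal L(u)\cap\mathcal L(v)$, then $c(us)=c(ws)=c(vs)$. Hence $\mathcal N(w)\subseteq\mathcal N(v)$. ∎

### B. Previously studied sub-classes

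As observed in [3], three earlier tractable classes fall under Definition 11, so Corollary 12 covers them.

- In a *no-missing-edge* filter [13], $\tau$ is total, so every $\mathcal L(v)$ equals $Y^*$.
- In a *unitary* filter [14], $|Y|=1$, and prefix-closed languages over one letter are nested.
- In a *once-appearing-observation* filter [13], each observation labels at most one transition. Distinct states then share only the empty sequence, so compatibility means having equal outputs, and intersecting neighborhoods coincide.

## VI. Conclusion

When a filter has comparable zip candidates, enlarging the members of any clique cover to maximal cliques satisfies every zipper constraint. Minimization then reduces to ordinary minimum clique covering, which proves Zhang and Shell's theorem under its original hypotheses. Without comparability, minimization is NP-hard even when every component of the compatibility graph is a complete graph or a four-vertex path.

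## References

[1] B. Tovar, F. Cohen, L. Bobadilla, J. Czarnowski, and S. M. LaValle. Combinatorial filters: Sensor beams, obstacles, and possible paths. *ACM Transactions on Sensor Networks*, 10(3), 2014.

[2] J. M. O'Kane and D. A. Shell. Concise planning and filtering: Hardness and algorithms. *IEEE Transactions on Automation Science and Engineering*, 14(4):1666–1681, 2017.

[3] Y. Zhang and D. A. Shell. A general class of combinatorial filters that can be minimized efficiently. arXiv:2209.04567, 2022.

[4] Y. Zhang and D. A. Shell. A fixed-parameter tractable algorithm for combinatorial filter reduction. arXiv:2309.06664, 2023.

[5] Y. Zhang and D. A. Shell. Cover combinatorial filters and their minimization problem. *Workshop on the Algorithmic Foundations of Robotics*, 2020. Extended version: arXiv:2002.07153.

[6] Y. Zhang, H. Rahmani, D. A. Shell, and J. M. O'Kane. Accelerating combinatorial filter reduction through constraints. *IEEE International Conference on Robotics and Automation*, 2021. arXiv:2011.03471.

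[7] M. C. Paull and S. H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Transactions on Electronic Computers*, EC-8:356–367, 1959.

[8] E. J. McCluskey, Jr. Minimum-state sequential circuits for a restricted class of incompletely specified flow tables. *Bell System Technical Journal*, 41(6):1759–1768, 1962.

[9] I. Tomescu. A method for minimizing the number of states for a restricted class of incompletely specified sequential machines. *Mathematical Systems Theory*, 6, 1972.

[10] D. Pager. Conditions for the existence of minimal closed covers composed of maximal compatibles. *IEEE Transactions on Computers*, C-20, 1971.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[12] M. C. Golumbic. Trivially perfect graphs. *Discrete Mathematics*, 24(1):105–107, 1978.

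[13] F. Z. Saberifar, A. Mohades, M. Razzazi, and J. M. O'Kane. Combinatorial filter reduction: Special cases, approximation, and fixed-parameter tractability. *Journal of Computer and System Sciences*, 85:74–92, 2017.

[14] Y. Zhang and D. A. Shell. Nondeterminism subject to output commitment in combinatorial filters. arXiv:2204.00184, 2022.
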